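# A Short Proof That Partially Overlapping Networks Can Be Aligned

Claude

*Autonomous unpublished manuscript*

***Abstract*— Network alignment asks for the correspondence between the nodes of two unlabeled graphs, given only their edges. Kazemi, Yartseva and Grossglauser proved that when two correlated random graphs share only part of their nodes, minimizing a weighted edit cost finds the shared nodes and matches all of them correctly. Their proof classifies nodes and node pairs, decomposes the pairs into chains and cycles, and marks these to extract independent sums.**

**We give a short, self-contained proof that needs none of these steps. The excess cost of a wrong matching is a single sum of terms with the same positive mean, and each node pair affects at most three terms. Hölder's inequality and a union bound then finish the argument. The proof also gives more: with node and edge sampling probabilities $t$ and $s$, the sufficient average degree drops from $\omega(s^{-2}t^{-1}\log n)$ to a constant times $s^{-1}t^{-1}\log n$.**

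## I. Introduction

Two networks often describe the same entities under unrelated names, so that only their edges can reveal which node is which. This happens, for example, in the de-anonymization of social networks [9] and in the comparison of protein networks across species [12]. Usually each network also has nodes that the other lacks.

Pedarsani and Grossglauser [10] gave conditions for exact alignment of two correlated Erdős–Rényi graphs on a common node set. Kazemi, Yartseva and Grossglauser [8] extended this to partial overlap, where neither the shared nodes nor their number is known. The main obstacle is the dependence among the terms of the cost of a wrong matching. They overcome it with eight classes of nodes, six classes of contributing pairs, a decomposition into cycles and five types of chains, and a marking procedure. We know of no simpler proof of their theorem in the literature.

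Later results on neighboring problems also rest on decompositions. For full overlap, Cullina and Kiyavash [2] found the correct dependence on $s$ through generating functions of cycles, and Wu, Xu and Yu [13] determined sharp thresholds. Shirani, Garg and Erkip [11] split cycles into classes of independent terms. Closest to our setting, Huang, Song and Yang [7] obtained optimal rates under partial overlap by bounding cumulant generating functions of paths and cycles. Their estimator differs from that of [8] and is given the number of shared nodes.

We replace the decomposition by a case of Finner's inequality [4], which we prove in a few lines. Tail bounds for sums in which each independent input affects few terms are due to Gavinsky et al. [5], and Duppala et al. [3] derive them by the exponential-moment argument that we use. Finner's inequality has also appeared in geometric graph matching, to bound products of kernels [6]. These tools are not ours. What we add is a form of the cost to which they apply directly.

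**Contributions**

(a) We prove the main theorem of [8], for the same cost function and the same weight, without classifying nodes and without examining the chains or cycles of a matching.

(b) We weaken its density condition by a factor of $s$ and drop the assumption $p\to0$. It was left open in [8] whether this factor was lost in the upper or the lower bound. It was lost in the upper bound, as the results of [2], [7] suggest.

Section II gives the model and the theorem, Section III the proof, and Section IV concludes. The appendix proves the case of Finner's inequality that we need.

## II. Model and Condition for Perfect Matching

This section recalls the setting of [8] and states the result.

### A. Matchings and Links

Let $G_1(V_1,E_1)$ and $G_2(V_2,E_2)$ be graphs with $V_1,V_2\subseteq[n]$. Put $V_0=V_1\cap V_2$ and $n_0=|V_0|$. A *pair* is a two-element subset of $[n]$, and $\oplus$ denotes symmetric difference.

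*Definition 1:* A *matching* $\pi\subseteq V_1\times V_2$ is a set of *couples* $[u,v]$, no two of which have the same first or the same second coordinate. The *true matching* is $\pi_0=\{[u,u]:u\in V_0\}$.

As in [2], we lift a matching of nodes to a matching of pairs.

*Definition 2:* Any two distinct couples $[u,v],[u',v']\in\pi$ form a *link* $(\{u,u'\},\{v,v'\})$. We write $\hat\pi$ for the set of links of $\pi$.

A pair occurs in $\hat\pi$ at most once as a first coordinate and at most once as a second. Moreover, a link $(e,f)$ of any matching belongs to $\hat\pi_0$ if and only if $e=f$.

### B. Random Bigraph Model

The $G(n,p;t,s)$ model has parameters $p,t,s\in(0,1]$, which may depend on $n$. Draw a parent graph from $G(n,p)$. For $i=1,2$, put each node in $V_i$ with probability $t$, and retain each parent edge for $G_i$ with probability $s$. All these choices are independent. The set $E_i$ consists of the edges retained for $G_i$ that lie inside $V_i$.

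For a pair $e$, let $A_e$ and $B_e$ indicate that $e$ is a parent edge retained for $G_1$ and for $G_2$, respectively. The vectors $\xi_e=(A_e,B_e)$ are independent of each other and of $(V_1,V_2)$, and

$$\mathrm E[A_e]=\mathrm E[B_f]=ps,\qquad \mathrm E[A_eB_f]=\begin{cases}ps^2,&e=f,\\ p^2s^2,&e\ne f.\end{cases}\tag{1}$$

### C. Cost Function and Perfect Matchability

An edge of $G_1$ or $G_2$ is *matched* by $\pi$ if both its endpoints are. Let $\Phi_\pi$ count the matched edges, in either graph, whose counterpart under $\pi$ is a non-edge. Let $\Psi_\pi$ count the unmatched edges in either graph. The cost of $\pi$ is

$$\Delta_\pi=\Phi_\pi+\alpha\Psi_\pi .$$

*Theorem 3:* In the $G(n,p;t,s)$ model with $n\ge2$, let $\alpha=1-s(1+p)/2$ and $q=ps^2(1-p)^2$. If

$$nt^2q\ge1200\log n,\tag{2}$$

then $\pi_0$ is the unique minimizer of $\Delta_\pi$ over all matchings, with probability at least $1-\frac4{nt^2}-\frac1{n-1}$.

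This probability tends to one, because $q\le1$ and so (2) gives $nt^2\ge1200\log n$. The main theorem of [8] is a special case.

*Corollary 4 ([8, Theorem 3]):* If $\frac{\log n}{ns^3t^2}\ll p\ll1$, then for a suitable $\alpha$ we have $\pi_0=\operatorname{argmin}_\pi\Delta_\pi$ with high probability.

*Proof:* For large $n$ we have $p\le1/2$, hence $nt^2q\ge nt^2ps^3/4\gg\log n$. ■

Before the proof, we note that (2) is optimal up to a constant factor when $p$ is bounded away from $1$ and $nt^2\ge n^{\varepsilon}$ for a fixed $\varepsilon>0$. The obstruction is the one in [2], [8]. Given $V_0$, the graph $(V_0,E_1\cap E_2)$ is distributed as $G(n_0,ps^2)$. If $nt^2ps^2\le\frac12\log(nt^2)$, it has two isolated nodes with high probability [1]. Exchanging them in $\pi_0$ preserves the matched node sets and every common edge, so it does not increase the cost, whatever $\alpha$ is.

## III. Proof of Theorem 3

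We write $\Delta_\pi-\Delta_{\pi_0}$ as a sum over the links on which the two matchings differ. We bound the exponential moment of one term, pass to the whole sum by Hölder's inequality, and take a union bound over $\pi$. Until the last paragraph of the proof, $V_1$ and $V_2$ are fixed and probabilities are conditional on them.

### A. The Cost as a Sum over Links

By definition,

$$\Phi_\pi=\sum_{(e,f)\in\hat\pi}(A_e+B_f-2A_eB_f),\qquad \Psi_\pi=|E_1|+|E_2|-\sum_{(e,f)\in\hat\pi}(A_e+B_f).$$

Put $c=(1-\alpha)/2=s(1+p)/4$ and $W_{e,f}=A_eB_f-c(A_e+B_f)$. Then

$$\Delta_\pi=\alpha\left(|E_1|+|E_2|\right)-2\sum_{(e,f)\in\hat\pi}W_{e,f}.$$

In $\Delta_\pi-\Delta_{\pi_0}$, the first term and the common links cancel. Let $Z_{e,f}=W_{e,f}$ if $e=f$, and $Z_{e,f}=-W_{e,f}$ otherwise. Since the links of $\hat\pi_0$ are exactly those with $e=f$,

$$\Delta_\pi-\Delta_{\pi_0}=2\sum_{(e,f)\in\mathcal D_\pi}Z_{e,f},\qquad\text{where }\mathcal D_\pi=\hat\pi\oplus\hat\pi_0.\tag{3}$$

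### B. A Single Link

*Lemma 5:* Let $\lambda=(1-p)/4$. Every $Z=Z_{e,f}$ satisfies $\mathrm E[\exp(-\lambda Z)]\le\exp(-q/16)$.

*Proof:* The mean of $c(A_e+B_f)$ is $(ps^2+p^2s^2)/2$, the midpoint of the two values of $\mathrm E[A_eB_f]$ in (1). Hence, whether or not $e=f$,

$$\mathrm E[Z]=\frac{ps^2-p^2s^2}{2}=2\lambda ps^2.$$

Note that $0\le c\le s/2\le1/2$. The value of $|Z|$ is $1-2c$ if both $A_e$ and $B_f$ equal $1$, is $c$ if exactly one does, and is $0$ otherwise. Thus $|Z|\le1$ and, by (1),

$$\mathrm E[Z^2]\le(1-2c)^2ps^2+2c^2ps\le(1-2c)ps^2+cps^2\le ps^2.$$

As $\exp(-x)\le1-x+x^2$ for $|x|\le1$, we get

$$\mathrm E[\exp(-\lambda Z)]\le1-2\lambda^2ps^2+\lambda^2ps^2=1-\frac q{16}\le\exp\left(-\frac q{16}\right).\qquad■$$

### C. Correlation and Concentration

The next lemma is our only tool for dependence. It is proved in the appendix.

*Lemma 6 (Finner [4]):* Let $F_1,\dots,F_m$ be non-negative functions of finitely many independent, finite-valued random variables. If each variable is an argument of at most three of the functions, then

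$$\mathrm E\Big[\prod_iF_i^{1/3}\Big]\le\prod_i\mathrm E[F_i]^{1/3}.$$

The term $Z_{e,f}$ is a function of $\xi_e$ and $\xi_f$. A given pair occurs in at most two links of $\hat\pi$ and at most one link of $\hat\pi_0$. So Lemma 6 applies to the functions $\exp(-\lambda Z_{e,f})$ with $(e,f)\in\mathcal D_\pi$. By (3), their product is at least $1$ whenever $\Delta_\pi\le\Delta_{\pi_0}$. Markov's inequality and Lemmas 6 and 5 now give

$$\mathrm P[\Delta_\pi\le\Delta_{\pi_0}]\le\mathrm E\Big[\prod_{(e,f)\in\mathcal D_\pi}\exp(-\lambda Z_{e,f})^{1/3}\Big]\le\exp\left(-\frac{q\,|\mathcal D_\pi|}{48}\right).\tag{4}$$

### D. Counting and Union Bound

It remains to count links. The count is a variant of those in [2], [8], arranged so that one parameter covers matchings of all sizes.

*Lemma 7:* If $|\pi\oplus\pi_0|=d$, then $|\mathcal D_\pi|\ge d(n_0-2)/4$.

*Proof:* Name the two matchings $\sigma$ and $\tau$ so that $|\sigma|\ge|\tau|$. Then $|\sigma|\ge n_0$ and $|\sigma\setminus\tau|\ge d/2$.

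Fix $[u,v]\in\sigma\setminus\tau$. It forms a link with each of the at least $n_0-1$ other couples $[u',v']\in\sigma$. Since $[u,v]\notin\tau$, this link can lie in $\hat\tau$ only if $[u,v']\in\tau$, which holds for at most one $v'$. So each couple of $\sigma\setminus\tau$ takes part in at least $n_0-2$ links of $\hat\sigma\setminus\hat\tau\subseteq\mathcal D_\pi$. Each link is counted at most twice. ■

A matching $\pi$ is determined by the set $\pi\oplus\pi_0\subseteq[n]^2$, so at most $n^{2d}$ matchings have $|\pi\oplus\pi_0|=d$. By (4) and Lemma 7,

$$\mathrm P\left[\exists\,\pi\ne\pi_0:\Delta_\pi\le\Delta_{\pi_0}\right]\le\sum_{d\ge1}\left(n^2\exp\left(-\frac{q(n_0-2)}{192}\right)\right)^d.\tag{5}$$

If $n_0\ge nt^2/2$, then (2) gives $q(n_0-2)\ge600\log n-2\ge3\cdot192\log n$. In that case (5) is at most $\sum_{d\ge1}n^{-d}=1/(n-1)$.

Finally, we average over $V_1$ and $V_2$. Since $n_0\sim\mathrm{Bin}(n,t^2)$, Chebyshev's inequality gives $\mathrm P[n_0<nt^2/2]\le4/(nt^2)$. Adding the two error probabilities proves Theorem 3. ■

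## IV. Conclusion

Once the cost is written as a sum over links, partial overlap needs no separate treatment. Omitting a shared node, matching an unshared one, and matching a node to the wrong partner all produce terms that obey the same bound. The only fact needed about their dependence is that each pair affects at most three of them.

The same rewriting explains the gain of a factor of $s$. The proof in [8] bounds two sums of indicators separately, at a variance scale of $ps$ per term. In (3), an edge seen on only one side of a link has weight at most $s/2$. Each term therefore has second moment at most $ps^2$, which is the order of its mean. We have not optimized the constant in (2).

## Appendix: Proof of Lemma 6

This is the standard induction; see [3], [4]. Call the variables $X_1,\dots,X_N$, and let $\mathrm E_j$ denote averaging over $X_j$ with the others fixed. Then

$$\mathrm E_j\Big[\prod_iF_i^{1/3}\Big]\le\prod_i\mathrm E_j[F_i]^{1/3}.$$

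Indeed, the factors that do not involve $X_j$ are the same on both sides. At most three factors remain, and for them this is Hölder's inequality with exponents $(3,3,3)$, any missing factor being taken as $1$.

Averaging gives no function a new argument, so the functions $\mathrm E_j[F_i]$ again satisfy the hypothesis of the lemma. Applying the inequality for $j=1,\dots,N$ in turn proves the claim. ■
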